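# Exact confidence limits under stratified sampling without replacement, with finite-sample feature screening for two-phase right censored data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a two-phase survival study, outcomes are recorded for a whole cohort, while ultra-high dimensional features are measured on a stratified subsample. The cohort's censored quantile correlations are then functions of finite population totals. We construct a confidence limit for the total of arbitrary nonnegative values under stratified simple random sampling without replacement. Its coverage is at least nominal for every sample size and every number of strata. It needs no tuning, no randomization and no search over the unknown stratum totals. For one stratum of binary values, the underlying test is the exact hypergeometric test. For bounded values, with at least two observations per stratum, a nondegenerate variance and no dominant sampling weight, the limit agrees to first order with the normal limit, including the finite population correction. For bounded features, we deduce a screening rule that retains each feature whose cohort index reaches a given threshold with a prescribed probability. This guarantee holds in every dimension and assumes nothing about survival or censoring.

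**KEYWORDS**
Censored quantile correlation; exact confidence limit; finite population; sure screening property; two-phase sampling

## 1. Introduction

Sure independence screening (Fan and Lv 2008) reduces a very large collection of features by means of marginal utilities. For right censored responses, Liu and Chen (2020) obtained a model-free utility by combining the quantile correlation of Li, Li, and Tsai (2015) with the redistribution-of-mass weights of Portnoy (2003). Their procedure, cQC-SIS, has the sure screening property. The guarantee, however, assumes independent subjects and contains unspecified constants. It does not tell an investigator the chance of losing a strong feature in a given study.

We consider this question when the features are assayed on a subsample stratified by outcome, as in case-cohort and related designs (Prentice 1986; Borgan et al. 2000). The redistribution-of-mass scores are then known for everyone, and the index is built from totals over the cohort. The difficulty becomes a basic one of survey sampling: to find a confidence limit for a total that is always valid and is, in large samples, as tight as the normal limit. The normal limit itself has only an asymptotic justification (Bickel and Freedman 1984).

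Several valid limits are available. The inequalities of Hoeffding (1963), Serfling (1974) and Bardenet and Maillard (2015), and the betting method of Waudby-Smith and Ramdas (2024), allow sampling without replacement. At a fixed level they do not attain the normal quantile. For stratified binary populations, Wright (1991) combined separate stratum limits, and Wendell and Schmee (1996) maximized a tail probability over the unknown stratum totals. Spertus, Sridhar, and Stark (2024) treated bounded values by optimizing test martingales over the stratum means.

For independent observations more is known. Romano and Wolf (2000) constructed valid and asymptotically efficient intervals for a bounded mean. Vlassis and Thomas (2026) proved the validity of the tuning-free test of Gaffke (2005), whose efficiency was studied by Ming et al. (2026). These results do not cover sampling without replacement. Example 3 below shows that the natural finite population version of Gaffke's test is in fact invalid.

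We obtain a valid and first-order sharp limit for stratified sampling without replacement by a different construction. A working model lets inclusion in the sample depend on a unit's value through one slope. We compute the flat-prior posterior probability that the slope is negative, after deleting the least favorable observation. This probability turns out to be a valid p-value, and one deletion suffices however many strata there are. To our knowledge, no earlier limit has been shown to combine validity and normal width for this design.

Three earlier ideas enter the construction. Altham (1969) expressed Fisher's exact test as a posterior probability, which is our binary single-stratum case. Kaplan (1987) integrated likelihood ratios over a tilting parameter to test a nonnegative mean. Our proof computes the flow of probability into an increasing event, in the manner of Margulis (1974) and Russo (1981).

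Section 2 gives the limits, the screening rule and their properties. Section 3 contains worked examples, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2. Exact limits and the resulting screening approach

A cohort of $N$ subjects is divided into $H$ strata of known sizes $N_h$. Subject $i$ belongs to stratum $h(i)$ and has a fixed value $v_i\ge0$. The values are observed on a sample $S$, whose part in stratum $h$ is $S_h$, with $|S_h|=n_h$ and $n=\sum_h n_h$. The target is $\theta=\sum_{i=1}^N v_i$. Coverage and screening probabilities refer to the selection of $S$.

For $\lambda\in\mathbb R$ and $\sigma\in(0,\infty)^H$, put $q_j=\sigma_{h(j)}+\lambda v_j$. For a candidate total $t$ and $i\in S$, define

$$
W_{S,i}(\lambda,\sigma)=\exp\Big(-\lambda t-\sum_h N_h\sigma_h\Big)\,I(q_i>0)\prod_{j\in S\setminus\{i\}}(e^{q_j}-1)_+ . \tag{1}
$$

Suppose that the total were $t$ and that subjects were selected independently with probabilities $1-e^{-q_j}$. Then (1) would be the likelihood of the sample $S\setminus\{i\}$. This working model only motivates the formula and is never assumed. Let

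$$
f_{S,i}(\lambda)=\int_{(0,\infty)^H}W_{S,i}\,d\sigma,\qquad 
I_i^-=\int_{-\infty}^0 f_{S,i}\,d\lambda,\qquad I_i^+=\int_0^\infty f_{S,i}\,d\lambda .
$$

The proposed p-value and lower limit are

$$
\mathsf p(t)=\max_{i\in S}\frac{I_i^-}{I_i^-+I_i^+},\qquad L_\alpha=\inf\{t\in\mathbb R:\mathsf p(t)>\alpha\}. \tag{2}
$$

The ratio is taken to be one if $I_i^-=\infty$, and zero if only $I_i^+$ is infinite. The integral over $\sigma$ factors across strata, so (2) requires only nested one-dimensional integrations.

For real values with a known upper bound $b$, the upper limit $U_\alpha$ is $Nb$ minus the lower limit computed from the values $b-v_i$. Rescaling $\lambda$ shows that the limits are equivariant under a change of units.

We now turn to screening. The follow-up time $Y_i$ and failure indicator $\delta_i$ are known for the whole cohort. The features $X_{i1},\dots,X_{ip}$ are known only for $i\in S$. Let $\hat F$ be the cohort Kaplan–Meier estimate and $\hat Q_\tau$ its $\tau$th quantile. The redistribution-of-mass score of subject $i$ is

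$$
\tau-\Big\{\delta_i+(1-\delta_i)\frac{\tau-\hat F(Y_i)}{1-\hat F(Y_i)}\Big\}I(Y_i<\hat Q_\tau),
$$

where the second term is zero if $Y_i\ge \hat Q_\tau$. Choose levels $\tau_1,\dots,\tau_r$ at which the scores are defined and nonconstant. Let $a_{ij}$ be the score at $\tau_j$, standardized to cohort mean zero and variance one. Write $a_i=r^{-1/2}(a_{i1},\dots,a_{ir})^\top$ and $A=\max_{i,j}|a_{ij}|\ge1$.

Let $\nu_k^2$ be the cohort variance of feature $k$, with divisor $N$. The cohort index is

$$
\omega_k=\frac{\|\mu_k\|^2}{\nu_k^2},\qquad \mu_k=\frac1N\sum_{i=1}^N a_iX_{ik}, \tag{3}
$$

with $\omega_k=0$ if $\nu_k=0$. This is the statistic that cQC-SIS would compute at these levels if every subject were assayed. Given $0<\varepsilon\le1$, we wish to retain $\mathcal M=\{k:\omega_k\ge\varepsilon^2\}$.

For $\|\beta\|\le1/2$ and $0\le c\le1$, consider the values

$$
v_{ik}(\beta,c)=(\beta^\top a_i)(X_{ik}-c)-\frac\varepsilon2\big\{(X_{ik}-c)^2+\|\beta\|^2\big\}. \tag{4}
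$$

For features in $[0,1]$, they lie in $[-2A,2A]$. Let $U_{\alpha,k}(\beta,c)$ be the upper limit for their total, with $b=2A$. The retained set is

$$
\hat{\mathcal M}=\Big\{k:\ \sup_{\|\beta\|\le 1/2,\ 0\le c\le 1}U_{\alpha,k}(\beta,c)\ge0\Big\}.
$$

Let $\bar v_h$ be the sample mean in stratum $h$ and, when $n_h\ge2$, let $s_h^2$ be the sample variance with divisor $n_h-1$. Put $w_h=N_h/n_h$, $w_*=\max_h w_h$ and

$$
\hat\theta=\sum_hN_h\bar v_h,\qquad 
\hat V=\sum_h\frac{N_h^2}{n_h}\Big(1-\frac{n_h}{N_h}\Big)s_h^2,\qquad 
\Gamma=\sum_h\frac{N_h^2}{n_h}.
$$

The following conditions will be used.

**(C1)** The $S_h$ are independent simple random samples without replacement, and $1\le n_h<N_h$.

**(C2)** Every $n_h\ge2$, $\alpha\le1/4$, and $w_*^2\log(1/\alpha)\le c_0\Gamma$, where $c_0>0$ is an absolute constant fixed in the appendix.

**(C3)** Along the sequence of designs, samples and levels considered, $w_*^2\log(1/\alpha)/\Gamma\to0$ and $\hat V/\Gamma$ is bounded away from zero.

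**(C4)** All $X_{ik}$ lie in $[0,1]$.

Condition (C1) is under the investigator's control, and the strata may depend on the outcomes in any way. A completely measured stratum only adds a known constant to a total. Conditions (C2) and (C3) concern width and are not needed for coverage. If the weights $w_h$ have a common order, the first part of (C3) reads $\log(1/\alpha)=o(n)$. Since (3) is invariant under affine changes of a feature, (C4) only requires a known range.

The main result is the following.

**Theorem 1.** *Under Condition (C1), for all nonnegative $v_1,\dots,v_N$ and all $\alpha\in(0,1)$,*

$$
P\{\mathsf p(\theta)\le\alpha\}\le\alpha,\qquad\text{and hence}\qquad P(L_\alpha\le\theta)\ge1-\alpha .
$$

*Likewise, $P(U_\alpha\ge\theta)\ge1-\alpha$ for all real values bounded above by $b$.*

No upper bound on the values is needed for the lower limit. With $H=1$, conditioning on the unordered values shows that $L_\alpha$ is also a valid prediction limit for the sum of $N$ exchangeable nonnegative variables, computed from the first $n$.

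The next theorem shows that validity has no first-order cost. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Let the values lie in $[0,1]$, and take $b=1$. Under Conditions (C1) and (C2), every sample satisfies*

$$
L_\alpha\ge\hat\theta-6\sqrt{\Gamma\log(1/\alpha)},\qquad U_\alpha\le\hat\theta+6\sqrt{\Gamma\log(1/\alpha)} .
$$

*If Condition (C3) also holds, then*

$$
L_\alpha=\hat\theta-\{1+o(1)\}z_\alpha\hat V^{1/2},\qquad U_\alpha=\hat\theta+\{1+o(1)\}z_\alpha\hat V^{1/2}.
$$

The number of strata may be as large as $n/2$, and the sampling fractions may tend to zero. With weights of a common order and nondegenerate variances, Bonferroni intervals for $p$ totals therefore have their normal width whenever $\log p=o(n)$.

Our last theorem gives the sure screening property.

**Theorem 3.** *Under Conditions (C1) and (C4), for every cohort and every $p$, each $k\in\mathcal M$ satisfies $P(k\in\hat{\mathcal M})\ge1-\alpha$. In particular,*

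$$
P(\mathcal M\subset\hat{\mathcal M})\ge1-|\mathcal M|\alpha .
$$

*If Condition (C2) also holds, then with probability at least $1-\alpha$, every nonconstant feature in $\hat{\mathcal M}$ satisfies*

$$
\omega_k\ge\varepsilon^2-\frac{2\varepsilon\Delta}{\nu_k^2},\qquad\text{where}\quad \Delta=\frac{28A}{N}\sqrt{\Gamma\log(8pr/\alpha)} .
$$

The retention guarantee depends on neither $p$ nor $r$. Suppose that $A$ is bounded, the $\nu_k$ are bounded away from zero and the weights have a common order. The second statement then says that all retained features have $\omega_k\ge\{1-o(1)\}\varepsilon^2$ as soon as $\log(pr/\alpha)=o(n\varepsilon^2)$.

## 3. Examples

The following examples are computed in closed form. The first two show that the bound in Theorem 1 is attained.

**Example 1.** Let $H=1$, let the cohort consist of $K$ ones and $N-K$ zeros, and suppose that $x$ ones are sampled. Assume that $x\ge1$ and $n-x<N-K$. Take $t=K$ and delete a one.

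After normalization of (1), the variables $1-e^{-\sigma-\lambda}$ and $1-e^{-\sigma}$ are independent, with laws

$$
\mathrm{Beta}(x,K-x+1)\qquad\text{and}\qquad\mathrm{Beta}(n-x+1,N-K-n+x).
$$

Attach independent uniform variables to the subjects. The two laws are those of the $x$th smallest uniform among the ones and the $(n-x+1)$th smallest among the zeros. The event $\lambda<0$ says that the first precedes the second. This happens exactly when at least $x$ of the $n$ smallest uniforms belong to ones.

Deleting a zero gives the smaller probability of at least $x+1$ ones. Thus $\mathsf p(K)$ is the hypergeometric upper tail probability. In the excluded boundary cases, both quantities equal one.

**Example 2.** Let each of $H$ strata contain a zero and a one, and take $n_h=1$, so that $\theta=H$. Suppose that every sampled value is one. At $t=H$,

$$
\frac{f_{S,i}(\lambda)}{f_{S,i}(0)}=
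\begin{cases}e^{H\lambda},&\lambda<0,\\ e^{-\lambda}(2-e^{-\lambda})^{H-1},&\lambda>0.\end{cases}
$$

The two integrals are $1/H$ and $(2^H-1)/H$. Hence $\mathsf p(\theta)=2^{-H}$, which is exactly the probability of this sample.

**Example 3.** Gaffke's test is a Bayesian bootstrap with one added observation at zero. Its natural analogue for sampling without replacement uses the finite population Bayesian bootstrap of Lo (1988). For a sample of two values $(u,u')$, this gives the proportion of positive integer pairs $(m,m')$ with $m+m'\le N$ that satisfy $mu+m'u'\le t$.

Take the cohort $(1.9,1,1,1,1,1,0)$ and its true total $t=6.9$. The proportion is $15/21$ for the samples $(1,1)$ and $(1.9,0)$, and is no larger for $(1.9,1)$. These make up 16 of the 21 samples. The analogue therefore rejects with probability $16/21$ at level $15/21$, so it is not a valid p-value.

## 4. Discussion

Theorems 1 and 2 do not involve survival data. They apply to any stratified survey or audit with the stated bounds on the values.

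Theorem 3 concerns the loss caused by assaying only part of the cohort, which is why dependent subjects and covariate-dependent censoring do not affect it. Whether the cohort index identifies the active features of an underlying population is a separate question. That question needs assumptions such as those of Liu and Chen (2020).

The screening rule involves a maximization in $r+1$ variables. We have not analyzed its computational cost, and we report no simulations or data analysis. Our proof uses the fact that exchanging a sampled subject for one with a larger value cannot increase the p-value. This property can fail under nested phases of subsampling, and the extension to those designs remains open.

## Appendix: Proofs of the theorems

**Proof of Theorem 1.**

*Step 1: monotonicity.* Fix $t$ and increase one sampled value. By (1), every $W_{S,i}$ weakly increases on $\{\lambda>0\}$ and weakly decreases on $\{\lambda<0\}$. Hence $\mathsf p(t)$ cannot increase. For the same reason, $\mathsf p(t)$ is nondecreasing in $t$.

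From now on take $t=\theta$. Let $\mathcal R$ be the collection of possible samples with $\mathsf p(\theta)\le\alpha$, and let $\mathcal R^c$ contain the others. All samples are equally likely, so it suffices to prove

$$
(1-\alpha)|\mathcal R|\le\alpha|\mathcal R^c|. \tag{5}
$$

*Step 2: a differential inequality.* Put $m_h=N_h-n_h\ge1$, and define

$$
G_S(\lambda,\sigma)=\exp\Big(-\lambda\theta-\sum_hN_h\sigma_h\Big)\prod_{j\in S}(e^{q_j}-1)_+,\qquad F_S(\lambda)=\int_{(0,\infty)^H} G_S\,d\sigma .
$$

The number $F_S(0)=F_0>0$ does not depend on $S$. The function $G_S$ is locally Lipschitz. For bounded $\lambda$, it and its first derivatives are $O(\exp(-\sum_h\sigma_h))$. Thus $F_S$ is locally Lipschitz and can be differentiated under the integral almost everywhere.

Writing $e^{q_i}=(e^{q_i}-1)+1$ gives, almost everywhere,

$$
\partial_\lambda G_S=\sum_{i\in S}v_iW_{S,i}-\Big(\sum_{j\notin S}v_j\Big)G_S,\qquad 
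\partial_{\sigma_h}G_S=\sum_{i\in S_h}W_{S,i}-m_hG_S .
$$

Integrate the second identity over $\sigma$. The left side gives minus the integral of $G_S$ over the face $\sigma_h=0$. That integral is nonnegative, and it vanishes if $\lambda\le0$. Therefore

$$
m_hF_S(\lambda)\ge\sum_{i\in S_h}f_{S,i}(\lambda),\qquad\text{with equality for }\lambda\le0. \tag{6}
$$

Call $e=(S,i,j)$ an *exchange from $S$* if $i\in S$, $j\notin S$ and $h(i)=h(j)$. Set

$$
c_e=\frac{v_i-v_j}{m_{h(i)}},\qquad f_e=f_{S,i}.
$$

Now integrate the first identity, and apply (6) in the stratum of each $j\notin S$. Since $v_j\ge0$, we obtain

$$
F_S'(\lambda)\le\sum_{e\text{ from }S}c_ef_e(\lambda). \tag{7}
$$

*Step 3: cancellation.* The exchange $e$ leads to $S'=(S\setminus\{i\})\cup\{j\}$. Its reverse is $\bar e=(S',j,i)$, and $c_{\bar e}=-c_e$.

The functions $W_{S,i}$ and $W_{S',j}$ differ only in their indicators $I(q_i>0)$ and $I(q_j>0)$. If $\lambda>0$, both indicators equal one, so $f_e=f_{\bar e}$. If $\lambda<0$ and $v_i\ge v_j$, the first indicator is at most the second, so $f_e\le f_{\bar e}$. In all cases,

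$$
c_ef_e+c_{\bar e}f_{\bar e}\le0,\qquad\text{with equality for }\lambda>0. \tag{8}
$$

Let $\mathcal B$ be the set of exchanges leading from $\mathcal R$ to $\mathcal R^c$. By Step 1, $c_e>0$ for all $e\in\mathcal B$. Sum (7) over $\mathcal R$, and separately over $\mathcal R^c$, pairing each internal exchange with its reverse. By (8),

$$
\sum_{S\in\mathcal R}F_S'\le\sum_{e\in\mathcal B}c_ef_e\quad(\lambda<0),\qquad\quad
\sum_{S\in\mathcal R^c}F_S'\le-\sum_{e\in\mathcal B}c_ef_e\quad(\lambda>0). \tag{9}
$$

*Step 4: integration.* For $S\in\mathcal R$, all $I_i^-$ are finite. By the equality in (6), $\sum_{S\in\mathcal R}F_S$ is integrable on $(-\infty,0)$, so it tends to zero along some sequence $\lambda\to-\infty$. Integrate the first inequality in (9) from the points of this sequence to zero. Integrate the second from zero upward, using $F_S\ge0$. This gives

$$
F_0|\mathcal R|\le\sum_{e\in\mathcal B}c_e\int_{-\infty}^0f_e\,d\lambda,\qquad\quad 
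\sum_{e\in\mathcal B}c_e\int_0^\infty f_e\,d\lambda\le F_0|\mathcal R^c| .
$$

Each $e\in\mathcal B$ starts in $\mathcal R$, so (2) implies

$$
(1-\alpha)\int_{-\infty}^0f_e\,d\lambda\le\alpha\int_0^\infty f_e\,d\lambda .
$$

Since $c_e>0$, these three inequalities prove (5).

Finally, $L_\alpha>\theta$ implies $\mathsf p(\theta)\le\alpha$. Applying the result to the values $b-v_i$ proves the statement about $U_\alpha$. ∎

**Proof of Theorem 2.** Replacing $v_i$ by $1-v_i$ leaves $\hat V$ unchanged, so only $L_\alpha$ needs to be treated. Below, $C$ denotes an absolute constant that may change from line to line.

*Step 1: one stratum.* In this step only, write $N,n,w,s^2$ for $N_h,n_h,w_h,s_h^2$, and put $V_h=nw(w-1)s^2$. Let $J$ be either $S_h$ or $S_h$ with one subject deleted. The stratum contributes to $e^{\lambda t}f_{S,i}(\lambda)$ the factor

$$
B(\lambda)=\int_D e^{-N\sigma}\prod_{j\in J}(e^{\sigma+\lambda v_j}-1)\,d\sigma,\qquad 
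D=\{\sigma>0:\ \sigma+\lambda v_l>0\text{ for all }l\in S_h\}.
$$

Let $\bar v_J$ be the mean over $J$, and put $d_j=v_j-\bar v_J$. Substitute $y=\sigma+\lambda\bar v_J$, which is positive on $D$, and then $\zeta=1-e^{-y}$. This gives

$$
B(\lambda)=B(0)e^{\lambda N\bar v_J}\rho(\lambda),\qquad 
\rho(\lambda)=E\,\Pi,\qquad 
\Pi=I_D\prod_{j\in J}\Big(1+\frac{e^{\lambda d_j}-1}{\zeta}\Big),
$$

where $\zeta\sim\mathrm{Beta}(|J|+1,N-|J|)$. Since $\log(e^y-1)$ is concave and $\sum_{j\in J}d_j=0$, we have $0\le\Pi\le1$.

Put $\kappa=|\lambda|w$. We claim that for each $\eta>0$ there is $\kappa_0(\eta)>0$, depending on $\eta$ alone, such that

$$
\big|\log\rho(\lambda)+\lambda^2V_h/2\big|\le\eta\big\{n\kappa^2+I(J\ne S_h)\big\}\qquad\text{whenever }\kappa\le\kappa_0(\eta). \tag{10}
$$

Let $Z=1/(w\zeta)$, so that $\kappa Z=|\lambda|/\zeta$. If $\kappa Z\le1/4$, then $y\ge\zeta>|\lambda|$, so $I_D=1$. In that case Taylor's formula yields

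$$
\log\Pi=-Q+O(n\kappa^3Z^3),\qquad 
Q=\frac{\lambda^2}{2}(\zeta^{-2}-\zeta^{-1})\sum_{j\in J}d_j^2 . \tag{11}
$$

The implied constant is absolute, and $0\le Q\le n\kappa^2Z^2/2$.

If the claim failed, it would fail for a fixed $\eta$ along a sequence with $\kappa\to0$. After passing to a subsequence, one of the following two cases holds.

*Case 1: $n\kappa^2\to0$.* First let $J=S_h$. The beta moment formula gives

$$
E\zeta^{-1}=\frac Nn,\qquad E\zeta^{-2}=\frac{N(N-1)}{n(n-1)},\qquad EZ^{5/2}\le C\quad(n\ge2).
$$

Hence $EQ=\lambda^2V_h/2$, and the variables $Z^2$ are uniformly integrable. We also have $0\le1-\Pi\le Cn\kappa^2Z^2$. This follows from (11) when $\kappa Z\le1/4$, and from $\Pi\ge0$ otherwise.

For each fixed $M$, (11) gives $1-\Pi=Q+o(n\kappa^2)$ uniformly on $\{Z\le M\}$. Consequently $1-\rho=\lambda^2V_h/2+o(n\kappa^2)$. Taking logarithms shows that (10) holds eventually.

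If $J\ne S_h$, then $EZ=n/(n-1)\le2$. Thus (11) and $0\le\Pi\le1$ give $\rho\to1$. Since $\lambda^2V_h\le n\kappa^2\to0$, (10) again holds eventually.

*Case 2: $n\kappa^2$ is bounded away from zero.* Then $n\to\infty$. The variable $\zeta$ is distributed as the $(|J|+1)$th smallest of $N$ uniforms. For fixed $\gamma\in(0,1/2)$, the binomial Chernoff bounds give $P(|Z-1|>\gamma)\le2e^{-c_\gamma n}$ for large $n$, with $c_\gamma>0$.

We have $\sum_{j\in J}d_j^2=ns^2+O(1)$. On $\{|Z-1|\le\gamma\}$, (11) therefore gives

$$
\log\Pi=-\lambda^2V_h/2+O(\gamma n\kappa^2)+o(n\kappa^2).
$$

Because $0\le \Pi\le1$ and $e^{-c_\gamma n}=o(e^{-Cn\kappa^2})$, the same expansion holds for $\log\rho$. Choosing $\gamma$ small gives (10) eventually. Both cases lead to a contradiction, which proves the claim.

*Step 2: all strata.* Multiplying the stratum factors, we obtain

$$
f_{S,i}(\lambda)=f_{S,i}(0)\,e^{\lambda(\hat\theta_i-t)}g_i(\lambda),\qquad 0\le g_i\le1,\quad g_i(0)=1. \tag{12}
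$$

Here $\hat\theta_i$ is $\hat\theta$ with subject $i$ omitted from its stratum mean, so $|\hat\theta_i-\hat\theta|\le w_*\le\Gamma^{1/2}$. Only one stratum has a deletion, and $\sum_h n_hw_h^2=\Gamma$. Hence (10) gives

$$
\big|\log g_i(\lambda)+\lambda^2\hat V/2\big|\le\eta(\lambda^2\Gamma+1)\qquad\text{for }|\lambda|w_*\le\kappa_0(\eta). \tag{13}
$$

The function (1) is log-concave in $(\lambda,\sigma)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $g_i$ is log-concave.

*Step 3: the finite-sample bound.* Set $c_0=\kappa_0(1)^2$, $\ell=\log(1/\alpha)>1$ and $\lambda_0=(\ell/\Gamma)^{1/2}$. By (C2), (13) and $\hat V\le\Gamma$, we have $g_i\ge e^{-5\ell/2}$ on $[0,\lambda_0]$.

If $t\le\hat\theta-6(\ell\Gamma)^{1/2}$, then $d=\hat\theta_i-t\ge5(\ell\Gamma)^{1/2}$. By (12),

$$
\frac{I_i^-}{I_i^+}\le\frac{1/d}{e^{-5\ell/2}(e^{\lambda_0d}-1)/d}\le\frac{e^{5\ell/2}}{e^{5\ell}-1}\le\alpha .
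$$

Thus $\mathsf p(t)\le\alpha$ for all such $t$, which proves the first assertion.

*Step 4: the normal limit.* Write $z=z_\alpha$, so that $2/3\le z\le(2\ell)^{1/2}$. By (C3), we can choose $M$ with $M/z\to\infty$ and $Mw_*\hat V^{-1/2}\to0$. Put $\tilde g_i(\xi)=g_i(\xi\hat V^{-1/2})$. By (13), uniformly in $i$,

$$
\big|\log\tilde g_i(\xi)+\xi^2/2\big|\le o(1)(1+\xi^2)\qquad(|\xi|\le M).
$$

Log-concavity and $\tilde g_i(0)=1$ then give, eventually, $\log\tilde g_i(\xi)\le-M|\xi|/4$ for $|\xi|>M$.

Let $x=(\hat\theta_i-t)\hat V^{-1/2}$, and suppose that $x\in[z/2,2z]$. The range $|\xi|>M$ contributes $O(e^{-M^2/8})$ to the integral of $e^{x\xi}\tilde g_i(\xi)$. This is negligible, since each half-line contributes at least a constant times $1/z$. On the remaining range, compare with the Gaussian integrals

$$
\int_{\pm\xi>0}e^{x\xi-a\xi^2/2}\,d\xi=\sqrt{2\pi/a}\;e^{x^2/(2a)}\,\Phi(\pm x/\sqrt a),\qquad a=1+o(1),
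$$

whose tails beyond $M$ are negligible in the same way. It follows that, uniformly in $i$,

$$
\log(I_i^-/I_i^+)=\psi(x)+o(z^2),\qquad\psi(x)=\log\{\Phi(-x)/\Phi(x)\}.
$$

We have $\psi(z)=\log\{\alpha/(1-\alpha)\}$ and $\psi'(x)\le-x$. Fix $\gamma\in(0,1/4)$ and take $t=\hat\theta-(1\pm\gamma)z\hat V^{1/2}$, so that $x=(1\pm\gamma)z+o(1)$. Eventually $\mathsf p(t)<\alpha$ for the plus sign and $\mathsf p(t)>\alpha$ for the minus sign. As $\mathsf p$ is nondecreasing and $\gamma$ is arbitrary, the second assertion follows. ∎

**Proof of Theorem 3.** Let $\theta_k(\beta,c)$ be the cohort total of (4), and let $\bar X_k$ be the cohort mean of feature $k$. Since $\sum_ia_i=0$,

$$
\frac{\theta_k(\beta,c)}N=\beta^\top\mu_k-\frac\varepsilon2\big\{\nu_k^2+(\bar X_k-c)^2+\|\beta\|^2\big\}. \tag{14}
$$

Let $k\in\mathcal M$. Choose $c^*=\bar X_k$ and $\beta^*=\nu_k\mu_k/\|\mu_k\|$. These are admissible because $\nu_k\le1/2$, and they do not depend on $S$. By (14),

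$$
\theta_k(\beta^*,c^*)=N\nu_k^2(\omega_k^{1/2}-\varepsilon)\ge0 .
$$

If $k\notin\hat{\mathcal M}$, then $U_{\alpha,k}(\beta^*,c^*)<0\le\theta_k(\beta^*,c^*)$. By Theorem 1, this has probability at most $\alpha$. A union bound over $\mathcal M$ finishes the first part.

For the second part we use the result of Hoeffding (1963, Theorem 4) that the moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement. Apply it in each stratum, together with Hoeffding's lemma. For values in $[-A,A]$, this gives

$$
P\big(|\hat\theta-\theta|>A\sqrt{2\Gamma x}\big)\le2e^{-x}.
$$

Take $x=\log(8pr/\alpha)$, and apply this bound to the totals of $a_{ij}X_{ik}$, $a_{ij}$, $X_{ik}$ and $X_{ik}^2$. There are at most $4pr$ such totals. With probability at least $1-\alpha$, all their estimation errors are at most $A\sqrt{2\Gamma x}$.

On this event, expanding (4) bounds the estimation error of $\theta_k(\beta,c)$ by $(5/2)A\sqrt{2\Gamma x}$, for all $k$, $\beta$ and $c$. Theorem 2, rescaled to $[-2A,2A]$, then gives

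$$
U_{\alpha,k}(\beta,c)\le\theta_k(\beta,c)+\tfrac52A\sqrt{2\Gamma x}+24A\sqrt{\Gamma x}\le\theta_k(\beta,c)+N\Delta .
$$

The unconstrained maximum of (14) is $\nu_k^2(\omega_k-\varepsilon^2)/(2\varepsilon)$. For $k\in\hat{\mathcal M}$, this maximum must therefore be at least $-\Delta$, which is the stated inequality. ∎
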